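# High-Dimensional Estimation with Nonrandomly Distributed Data: A Communication Barrier That Begins at Three Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. sample of size $N$ is stored on $K$ Workers by an unknown rule that may depend on the data. In fixed dimension, a pilot sample and one Newton step are known to remove the effect of such storage. We show that in high dimension no method with short messages can do so. For a correctly specified logistic regression with one active covariate and $K\ge3$, every protocol using $B$ bits in total has squared error at least of order $1/(B^2\log^3N)$, whatever the number of rounds. Thus a polynomial rate needs polynomially many bits, although $O(\log N)$ bits suffice under random storage. Three is the exact threshold: for any family of $M$ distributions, two Workers attain a polynomial rate with $O(\log M+\log N)$ bits. For polylogarithmic messages and every $3\le K\le\sqrt N$, we also determine the minimax risk up to logarithmic factors. It is $1/K$, whereas $K/N$ is attainable under random storage. The matching upper bound comes from a one-round synthetic pilot estimator that applies to any finite family.

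## 1. Introduction

Most distributed estimators assume that each Worker holds a random sample from the population (Lee et al., 2017; Jordan et al., 2019). Real datasets are often stored by time, place or outcome, so that the pooled sample is representative while no local sample is. Wang, Huang, Zhu and Wang (2020) studied generalized linear models in this setting. They collect a pilot sample on the Master and apply one Newton step, and they prove full efficiency in fixed dimension. They leave open how to select features in high dimension, and whether the pilot sample can be replaced by cheaper summaries.

Both questions concern the price of nonrandom storage when observations and gradients are too long to transmit. For random storage, this regime is well studied. Shamir (2014) and Braverman et al. (2016) give lower bounds, and Acharya et al. (2019) and Fonseca and Nadler (2023) give algorithms. In particular, one Worker can fit a sparse model locally and report the fit in logarithmically many bits. Its squared error is $K/N$ up to logarithms.

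Arbitrary partitions have also been studied in learning theory. Noise-free classification needs only a logarithmic number of transmitted examples (Balcan et al., 2012), while agnostic classification is expensive even for two parties (Kane et al., 2019). The latter result uses worst-case datasets. It does not cover a pooled sample that follows the model, where the local distortions must cancel up to sampling error. This distinction matters, because we show that two Workers can always exploit the cancellation.

Our main result is that three Workers cannot. The table gives the squared error for logistic regression with one active covariate among $N^2$, and with $C\log N$ bits per Worker. Logarithmic factors are omitted.

| Workers | Random storage | Nonrandom storage |
|---|---|---|
| $K=2$ | at most $1/N$ | at most $N^{-1/5}$ |
| $K=3$ | at most $1/N$ | no polynomial rate |
| $3\le K\le\sqrt N$ | at most $K/N$ | $1/K$ (minimax) |

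So a Worker holding $N/K$ observations contributes only as much as polylogarithmically many observations would. By the first row, no argument that merges the Workers into two parties can prove this. Our proof uses a multiscale construction and an inequality for three-party correlations.

Section 2 states the results, and Section 3 discusses their limits. All proofs are in the Appendices.

## 2. Estimation with Nonrandomly Distributed Data

### 2.1. Model and Minimax Risk

Let $O_1,\dots,O_N$ be i.i.d. with law $P$. An *allocation rule* is a possibly randomized map from the sample to a partition $\mathcal S_1,\dots,\mathcal S_K$ of $\{1,\dots,N\}$ with $N_k=|\mathcal S_k|\le2N/K$. Worker $k$ sees $\{O_i:i\in\mathcal S_k\}$. The partition is public, but the rule is unknown.

In a *protocol*, the Workers write bits on a public board, and the board determines who writes next. Each Worker writes at most $b$ bits. The Master computes an estimate from the final board, called the *transcript*. Rounds, local computation, and public and private randomness are unrestricted. Messages from the Master are therefore free.

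In logistic regression, $O_i=(X_i,Y_i)$ and $P_\beta(Y_i=1\mid X_i)=\{1+\exp(-X_i^\top\beta)\}^{-1}$. We use the following conditions.

- **(C1)** $X_i$ is uniform on $\{-1,1\}^d$, and $\beta$ ranges over the vectors with $\|\beta\|_2\le1$ and at most $s\ge1$ nonzero entries.
- **(C2)** $d\ge N^2$.
- **(C3)** $3\le K\le\sqrt N$ and $b\ge\log_2N$.

Condition (C1) gives a known, orthogonal design, so the difficulty does not come from the model. Condition (C2) is the high-dimensional regime. Condition (C3) covers the usual divide-and-conquer range of $K$. The minimax risk is
$$
\mathcal R(K,b)=\inf_{\text{protocols}}\ \sup_{\beta}\ \sup_{\text{allocation rules}}E\|\hat\beta-\beta\|_2^2 .
$$
Throughout, $c$ and $C$ are positive absolute constants, and $N$ exceeds an absolute constant.

### 2.2. The Barrier for Three or More Workers

**Theorem 1.** *Under (C1)–(C3),*
$$
\mathcal R(K,b)\ge\frac{c}{(Kb)^2\log^3N}.
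$$

The proof is in Appendices A and B. For three Workers, root mean squared error $\varepsilon$ thus requires at least $c\,\varepsilon^{-1}\log^{-3/2}N$ bits. Enlarging the sample lowers this bound only logarithmically.

The idea is as follows. The three local biases sum to the signal, plus noise of size $N^{-1/2}$ in very many coordinates. To remove that noise, the Workers would like to discard small coordinates and add up the rest. We let the biases cancel in patterns such as $2t-t-t=0$ at every dyadic scale $t$. Then any cutoff breaks many cancellations. Lemma 1 extends this observation from cutoffs to all protocols.

The next theorem gives the correct dependence on $K$.

**Theorem 2.** *Under (C1)–(C3),*
$$
\mathcal R(K,b)\ge\frac{c}{Kb^5\log^4N}.
$$

The proof is in Appendix C.

**Remark 1.** Both proofs are testing arguments. For any distributed test of $H_0:\beta=0$, they give an alternative with one nonzero coefficient whose square has the stated order. The worst-case type I error and the worst-case type II error at this alternative sum to at least $1/2$. So the bounds also apply to any distributed likelihood ratio test, and to feature selection.

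### 2.3. Synthetic Pilot Estimation

Let $P_1,\dots,P_M$, with $M\ge2$, be distributions on any measurable space. For each pair, choose a set on which their total variation distance $\mathrm{TV}$ is attained. Let $\mathcal F$ consist of the indicators of these sets and their negatives. For a signed measure $\nu$, put $\|\nu\|_{\mathcal F}=\max_{f\in\mathcal F}\nu f$. Then $|\mathcal F|\le M^2$ and $\|P_i-P_{i'}\|_{\mathcal F}=\mathrm{TV}(P_i,P_{i'})$, as in Yatracos (1985).

For each $i$, a list $\mathcal L_i$ of $N$ points is fixed in advance; Lemma 5 specifies it. Let $\mathbb P_k$ be the empirical law on Worker $k$. The estimator has two steps.

1. Worker $k$ minimizes $\|Q-\mathbb P_k\|_{\mathcal F}$ over all $i$ and all distributions $Q$ on $\mathcal L_i$. It draws $n$ independent points from the minimizer $Q_k$, and sends $i$ and their positions in $\mathcal L_i$.
2. Let $\hat Q_k$ be the empirical law of these points. The Master returns the member $\hat P$ of the family closest to $\sum_k(N_k/N)\hat Q_k$ in $\|\cdot\|_{\mathcal F}$.

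A synthetic observation costs $\lceil\log_2N\rceil$ bits, whatever the dimension of a real one.

**Theorem 3.** *This one-round protocol uses $\lceil\log_2M\rceil+n\lceil\log_2N\rceil$ bits per Worker. For every $P$ in the family and every allocation rule,*
$$
E\,\mathrm{TV}^2(\hat P,P)\le C\log M\Big(\frac{K\log N}{N}+\frac1{Kn}\Big).
$$

The proof is in Appendix D.

### 2.4. The Case of Two Workers

**Theorem 4.** *For $K=2$ and any family of $M$ distributions, there is a protocol with $b\le C\log(MN)$ such that, for every $P$ in the family and every allocation rule,*
$$
E\,\mathrm{TV}^2(\hat P,P)\le C\big\{(\log M\log N)^3/N\big\}^{1/5}.
$$

**Corollary 1.** *Assume (C1), let $H=s\log(dN)$, and let $b\ge CH$. Then*
$$
\mathcal R(K,b)\le CH\log N\Big(\frac KN+\frac1{Kb}\Big),\qquad
\mathcal R(2,b)\le C\Big\{\frac{(H\log N)^3}{N}\Big\}^{1/5}.
$$
*If also (C2) and (C3) hold and $b$ is polylogarithmic in $N$, then $\mathcal R(K,b)$ equals $1/K$ up to polylogarithmic factors.*

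Both statements are proved in Appendix E. They show that Theorem 1 fails for $K=2$.

## 3. Concluding Remarks

Nonrandom storage costs no efficiency in fixed dimension. In high dimension, it raises the communication needed for a polynomial rate from logarithmic to polynomial, and this happens exactly when there are at least three Workers.

Several questions remain. First, the dependence on $b$ is determined only up to a polynomial: for three Workers our bounds are $b^{-2}$ and $b^{-1}+N^{-1}$, apart from logarithms. Second, we have not optimized the exponent in (C2) or in Theorem 4. Third, our hard allocation depends on the responses, and allocation by covariates alone may be easier. Finally, the protocols in Theorems 3 and 4 search the whole family, and we make no claim about their running time.

## Appendices

### Appendix A. The Construction and Basic Lemmas

Assume (C1)–(C3). Let $m\ge\log N$ be a parameter, and put
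$$
t^2=\frac1{240\,m\log^3N},\qquad q=\frac md,\qquad t_\ell=2^{-\ell}t .
$$
Both lower bounds take the form $\mathcal R\ge ct^2$. If $t\le N^{-1/2}$, this follows from the usual two-point bound for the pooled sample. So assume $t>N^{-1/2}$, which implies $m\le N$.

Let $L$ be the least integer with $t_L\le N^{-1/2}$. Then $1\le L\le\log N$. Define
$$
\kappa_\ell=q(4+2/L)^\ell\le2\cdot4^\ell q\quad(0\le\ell\le L),\qquad p_\ell=2(L+1)\kappa_{\ell-1}\quad(1\le\ell\le L).
$$
For $\rho\in[0,1]$, generate $x,y,z\in\mathbb R^d$ as follows. Independently for each coordinate $j$, draw a label $\omega_j$ and then $(x_j,y_j,z_j)$.

| $\omega_j$ | Probability | $(x_j,y_j)$ | $z_j$ |
|---|---|---|---|
| $*$ | $q$ | $(tu_j,tu_j')$, where $u_j,u_j'$ are fair bits with correlation $\rho$ | $0$ |
| $+\ell$, $1\le\ell\le L$ | $p_\ell$ | $(t_\ell,0)$ or $(t_{\ell-1},t_\ell)$, equally likely | $-t_\ell$ |
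| $-\ell$, $1\le\ell\le L$ | $p_\ell$ | $(0,t_\ell)$ or $(t_\ell,t_{\ell-1})$, equally likely | $t_\ell$ |
| $0$ | the remainder $p_0$ | independent, each $t_L$ with probability $\kappa_L$ and otherwise $0$ | $0$ |

Since $4^Lq\le4Nt^2m/d\le1/N$, we have $p_0\ge1/2$ and $\kappa_L\le1/2$. On the labels $\pm\ell$ we have $x_j-y_j+z_j=0$. Write $S=\{j:\omega_j=*\}$.

Each of $x_j^2,y_j^2,z_j^2$ is at most $t^2$ and has mean at most $\{3+8L(L+1)\}qt^2\le19L^2qt^2$. By the Chernoff bound,
$$
\max(\|x\|_2^2,\|y\|_2^2,\|z\|_2^2)\le60L^2mt^2\le\frac1{4\log N}\tag{A.1}
$$
with probability at least $1-3e^{-25m}$. This remains true if one coordinate is fixed in advance.

The dyadic structure is inspired by the twisted sums of Kalton and Peck (1979). Related three-wise correlation inequalities appear in Bhangale et al. (2022). The factorization in the next proof is of the kind used for completely bounded forms (Christensen and Sinclair, 1987). It is essential here that no constant factor is lost at each scale.

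**Lemma 1.** *Let $f,g,h$ be functions bounded by $1$ in absolute value. The polynomial $\rho\mapsto E_\rho\{f(x,S)g(y)h(\omega)\}$ has modulus at most $1$ on the complex disc $|\rho|\le\sqrt2$.*

*Proof.* First take one coordinate. For a complex function $g$ on $\{0,t_0,\dots,t_L\}$, set
$$
D_\ell g=\frac{g(t_\ell)-g(0)}2,\qquad D_\ell'g=\frac{g(t_{\ell-1})-g(t_\ell)}2 ,
$$
so that $D_{\ell-1}=D_\ell+D_\ell'$. The argument of $f$ also records whether the label is $*$. We apply $D_\ell$ and $D'_\ell$ to its unstarred values, and write $D_*f$ for half the difference between its starred values at $t$ and at $0$.

Let $\lambda=1+1/L$. Define linear maps $\Phi_\omega,\Psi_\omega$ into $\mathbb C^2$. Their first components are $E(f\mid\omega)$ and $E(g\mid\omega)$. Their second components are as follows.

| $\omega$ | $*$ | $+\ell$ | $-\ell$ | $0$ |
|---|---|---|---|---|
| $\Phi_\omega f$ | $D_*f$ | $\lambda^{-1/2}D_\ell'f$ | $\lambda^{1/2}D_\ell f$ | $0$ |
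| $\Psi_\omega g$ | $\rho D_0g$ | $\lambda^{1/2}D_\ell g$ | $\lambda^{-1/2}D_\ell'g$ | $0$ |

In each case $E_\rho(fg\mid\omega)=(\Phi_\omega f)^\top\Psi_\omega g$. The laws of $(x,S)$ and of $y$ do not depend on $\rho$. Splitting $E|g|^2$ into conditional means and variances gives
$$
\begin{aligned}
E\|\Psi_\omega g\|_2^2-E|g|^2={}&q(|\rho|^2-1)|D_0g|^2-4p_0\kappa_L(1-\kappa_L)|D_Lg|^2\\
&+\sum_{\ell=1}^Lp_\ell\big\{(\lambda-1)|D_\ell g|^2-(1-\lambda^{-1})|D_\ell'g|^2\big\}.
\end{aligned}
$$
We have $p_\ell(1-\lambda^{-1})=2\kappa_{\ell-1}$ and $p_\ell(\lambda-1)=\kappa_\ell-2\kappa_{\ell-1}$. Hence the $\ell$th summand equals
$$
\kappa_\ell|D_\ell g|^2-2\kappa_{\ell-1}\big(|D_\ell g|^2+|D_\ell'g|^2\big)\le\kappa_\ell|D_\ell g|^2-\kappa_{\ell-1}|D_{\ell-1}g|^2 .
$$
The sum is therefore at most $\kappa_L|D_Lg|^2-q|D_0g|^2$. Since $|\rho|^2\le2$ and $4p_0(1-\kappa_L)\ge1$, we obtain $E\|\Psi_\omega g\|_2^2\le E|g|^2$. The same computation without the first term gives $E\|\Phi_\omega f\|_2^2\le E|f|^2$.

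These inequalities say that $E\Psi_\omega^*\Psi_\omega$ and $E\Phi_\omega^*\Phi_\omega$ are dominated by the diagonal matrices of the marginal laws. Domination between positive semidefinite matrices is preserved by tensor powers. The labels are independent, so both inequalities hold in $d$ coordinates for the maps $\bigotimes_j\Psi_{\omega_j}$ and $\bigotimes_j\Phi_{\omega_j}$. The polynomial in the lemma equals
$$
E\Big[h(\omega)\Big\{\Big(\bigotimes_j\Phi_{\omega_j}\Big)f\Big\}^\top\Big(\bigotimes_j\Psi_{\omega_j}\Big)g\Big],
$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma is the standard step of the polynomial method (Nisan and Szegedy, 1994; Razborov, 2003).

**Lemma 2.** *Let $B\ge1$ be an integer. Suppose the real polynomial $A(\rho)=\sum_r\alpha_r\rho^r$ satisfies $|\alpha_r|\le2^{B-r/2}$ and $|A|\le1$ on $[0,1]$. Then $|A'|\le CB^2$ on $[0,1]$.*

*Proof.* The terms with $r>4B$ contribute at most $C$ to $A$ and to $A'$. Apply Markov's inequality to the rest: a polynomial $p$ of degree $D$ satisfies $\max_{[0,1]}|p'|\le2D^2\max_{[0,1]}|p|$. ∎

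We now turn bias vectors into an allocation rule. Put $V_i=(2Y_i-1)X_i$. If $\beta=2\,\mathrm{artanh}(\theta)e_j$, then $V_i$ has density $1+\theta v_j$ with respect to the uniform law, and $Y_i$ is an independent fair bit. So it suffices to work with the $V_i$.

Given random vectors $a_1,\dots,a_K$, define an *ideal experiment*. Assign each index $i$ to a uniformly random Worker, independently of everything else. Given the $a_k$, Worker $k$ draws its observations independently from the density $1+[a_k^\top v]$, where $[\cdot]$ is truncation to $[-1,1]$. This is a density because truncation is odd.

**Lemma 3.** *Suppose $K^{-1}\sum_ka_k=\theta e_j+\xi$, where $j$ and $|\theta|\le1/2$ are nonrandom and $\theta\xi_j=0$. Suppose the coordinates of $\xi$ are independent, symmetric, bounded by $N^{-1/2}$, and have second moments uniformly $o(1/d)$. Suppose the event $\mathcal E=\{\max_k\|a_k\|_2^2\le1/(4\log N)\}$ has probability $1-o(1)$. Then there is an allocation rule under which, for $\beta=2\,\mathrm{artanh}(\theta)e_j$, the joint law of the sample and the partition is within $o(1)$ of the ideal one in total variation.*

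*Proof.* Given the $a_k$, the pooled ideal sample is i.i.d. with density $K^{-1}\sum_k(1+[a_k^\top v])$. On $\mathcal E$, Hoeffding's inequality shows that this density is within $N^{-2}$ in $L^1$ of the signed density $1+\theta v_j+\xi^\top v$. The $N$-fold products are then within $(1+N^{-2})^N-1=o(1)$.

Average the signed product over $\xi$ given $\mathcal E$, and divide by $\prod_i(1+\theta V_{ij})$. Under $P_\beta^N$ this ratio has mean one. We bound its second moment in the usual way (Ingster and Suslina, 2003). For an independent copy $(\xi',\mathcal E')$, it equals
$$
E\Big\{\Big(1+\frac{\xi^\top\xi'}{1-\theta^2}\Big)^N\Bigm|\mathcal E,\mathcal E'\Big\}
\le P(\mathcal E)^{-2}\prod_{r=1}^dE\cosh\frac{N\xi_r\xi_r'}{1-\theta^2}
\le P(\mathcal E)^{-2}\exp\Big\{4N^2\sum_r(E\xi_r^2)^2\Big\}.
$$
Here the base of the $N$th power is positive on $\mathcal E\cap\mathcal E'$, and $\cosh w\le1+w^2$ for $|w|\le2$. By (C2), the bound is $1+o(1)$. So the law of the pooled ideal sample is within $o(1)$ of $P_\beta^N$.

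Take as allocation rule the ideal conditional law of the partition given the pooled sample. Where this law is undefined, or where some $N_k>2N/K$, use a fixed balanced partition. The latter event has ideal probability at most $Ke^{-N/(3K)}=o(1)$. ∎

In our applications, $\xi_r$ is a combination of one or more independent copies of $(x_r-y_r)1\{\omega_r=0\}$, with nonnegative weights summing to at most one. It is symmetric and bounded by $t_L$, and $E\xi_r^2\le4mt^2/d=o(1/d)$. Together with (A.1), this verifies the hypotheses on $\xi$ and $\mathcal E$.

Finally, fix the partition and the public randomness in an ideal experiment. Multiplying the probabilities of successive bits, and then integrating out each Worker's data, gives
$$
P(\text{transcript}=\tau\mid a_1,\dots,a_K)=\prod_kf_{k,\tau}(a_k),\qquad0\le f_{k,\tau}\le1.\tag{A.2}
$$

### Appendix B. Proof of Theorem 1

Let $B=Kb$ and $m=C_1B^2$, with $C_1$ a large constant. Form three teams of $\lfloor K/3\rfloor$ Workers. Give their members the vectors $x$, $-y$ and $z$ respectively, and give any remaining Worker the zero vector. Put $\theta=t\lfloor K/3\rfloor/K\ge t/5$.

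For a given protocol, let $\varphi=1\{\|\hat\beta\|_2>\theta\}$, and let $A(\rho)=E_\rho\varphi$ in the ideal experiment. The vector $z$ is a function of $\omega$. So by (A.2), $A$ is an average of sums of at most $2^B$ polynomials of the form in Lemma 1. Cauchy's estimate bounds its $r$th coefficient by $2^{B-r/2}$. Lemma 2 then gives $|A'(1)|\le CB^2$.

Since $P(u_j=u_j'\mid\omega_j=*)=(1+\rho)/2$, differentiation gives
$$
A'(1)=\frac q2\sum_{j=1}^d\big\{E(\varphi\mid\omega_j=*,u_j=u_j')-E(\varphi\mid\omega_j=*,u_j\ne u_j')\big\},
$$
where all coordinates other than $j$ are generated with $\rho=1$. As $qd=C_1B^2$, for large $C_1$ some $j$ satisfies
$$
E(\varphi\mid\omega_j=*,u_j\ne u_j')-E(\varphi\mid\omega_j=*,u_j=u_j')\le1/4 .
$$

Consider the four ideal experiments obtained by fixing $\omega_j=*$ and $(u_j,u_j')$. In one of them, $\varphi\ne1\{u_j\ne u_j'\}$ with probability at least $3/8$. In that experiment, $K^{-1}\sum_ka_k=(u_j-u_j')\theta e_j+\xi$ with $\xi_j=0$. Lemma 3 reproduces it, up to $o(1)$, by an allocation rule with $\beta=2(u_j-u_j')\,\mathrm{artanh}(\theta)e_j$.

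Either $\beta=0$ or $\|\beta\|_2\ge2\theta$, so a wrong value of $\varphi$ forces $\|\hat\beta-\beta\|_2\ge\theta$. Hence $\mathcal R\ge\theta^2/4\ge c/(B^2\log^3N)$. ∎

### Appendix C. Proof of Theorem 2

For $K=3$ the claim follows from Theorem 1, so let $K\ge4$. We run the construction independently in small groups. To add up their contributions, we need a bound on the squared Hellinger distance $\mathsf h^2(\Pi,\Pi')=\sum_\tau\{\sqrt{\Pi(\tau)}-\sqrt{\Pi'(\tau)}\}^2$. Recall that $\mathrm{TV}\le\mathsf h$. We start with a standard entropy inequality.

**Lemma 4.** *Let $I_j$ be finitely many independent Bernoulli$(\delta)$ variables, and let $G\in[0,1]$ be a random variable. Put $p=EG$ and $p_j=E(G\mid I_j=1)$. Then $\delta\sum_j(\sqrt{p_j}-\sqrt p)^2\le p\log(1/p)$.*

*Proof.* Assume $p>0$. Jensen's inequality under the density $G/p$ gives, for all real $\alpha_j$,
$$
\delta\sum_j\alpha_jp_j/p\le\log(1/p)+\delta\sum_j(e^{\alpha_j}-1).
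$$
Optimize over the $\alpha_j$, and use $w\log w-w+1\ge(\sqrt w-1)^2$. ∎

**Step 1. Reduction to one group.** Let $m=C_2Kb^5\log N$ and $B=4b$, with $C_2$ a large constant. Recall that $m\le N\le2^{B/4}$. Form $K'=\lfloor K/4\rfloor$ groups of four Workers. Each group receives an independent copy of the construction with $\rho=1$. Its four vectors are $x1_S$, $x1_{S^c}$, $-y$ and $z$. Any remaining Worker receives zero.

To *plant* $j$ in a group means to set $\omega_j=*$ and $(u_j,u_j')=(1,0)$ there. By Lemma 3, planting nowhere corresponds to $\beta=0$, and planting $j$ in every group corresponds to $\theta=K't/K\ge t/7$.

We use the following consequence of Jayram (2009, Theorem 7), stated as Lemma 2 of Braverman et al. (2016). If probability laws $\Pi^A$, indexed by $A\subset\{1,\dots,K'\}$, have the form $\Pi^A(\tau)=\prod_g\pi_{g,\tau}(1\{g\in A\})$ with nonnegative factors, then
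$$
\mathsf h^2(\Pi^\emptyset,\Pi^{\{1,\dots,K'\}})\le C\sum_g\mathsf h^2(\Pi^\emptyset,\Pi^{\{g\}}).
$$
By (A.2), this applies when $A$ is the set of planted groups and the partition and public randomness are fixed.

To bound one summand, also fix the data and private randomness of all Workers outside group $g$. This is allowed by the joint convexity of $\mathsf h^2$. What remains is a four-Worker protocol with at most $2^B$ transcripts. Let $\Pi_0$ and $\Pi_j$ be its laws without and with planting. We will show that
$$
\frac1d\sum_j\mathsf h^2(\Pi_j,\Pi_0)\le\frac{CB^5\log N}{m}.\tag{C.1}
$$
For large $C_2$, it follows that planting some $j$ in every group changes the law of $\hat\beta$ by at most $1/4$ in total variation. As in Appendix B, this gives $\mathcal R\ge ct^2$, which is the theorem.

**Step 2. Reduction to a sensitivity bound.** Let $F_\tau(u)$ be the factor of the first Worker in (A.2). Let $G_\tau(u')$ be the conditional mean of the product of the other three factors, given $S$ and $u'$. Both are functions on $\{0,1\}^S$, and we suppress their dependence on $S$. For all $u,u'$,
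$$
\sum_\tau F_\tau(u)G_\tau(u')=1.\tag{C.2}
$$
Write $u^j$ for $u$ with bit $j$ flipped, and put $\Gamma_\tau(u)=\sum_{j\in S}\{\sqrt{G_\tau(u^j)}-\sqrt{G_\tau(u)}\}^2$. From now on, $E$ averages over $S$ and a uniform $u$.

Let $\Pi_j'$ be the transcript law given $\omega_j=*$ and $u_j=u_j'=1$. Lemma 4 with $\delta=q/2$, summed over $\tau$, gives $\sum_j\mathsf h^2(\Pi_j',\Pi_0)\le2B/q$. Joint convexity gives $\sum_j\mathsf h^2(\Pi_j,\Pi_j')\le(2/q)E\sum_\tau F_\tau\Gamma_\tau$. So (C.1) follows from
$$
E\sum_\tau F_\tau\Gamma_\tau\le CB^5\log N.\tag{C.3}
$$
By (C.2), $\sum_\tau F_\tau\Gamma_\tau\le2|S|$. Since $|S|$ has mean $m$ and variance at most $m$, the event $|S|>3m$ contributes at most $C$. We restrict to $|S|\le3m$ in Step 4.

**Step 3. Smoothing and extrapolation.** Let $G_\tau^{(r)}$ be the degree-$r$ part of the Fourier–Walsh expansion of $G_\tau$. Let $T_\eta$ average over independent bit flips of probability $(1-e^{-\eta})/2$, so that $T_\eta G_\tau=\sum_re^{-r\eta}G_\tau^{(r)}$.

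Lemma 1 still applies when $F_\tau$ is replaced by any function of $(S,u)$ bounded by one, since the first two Workers together depend only on $(x,S)$. Taking the sign of $G^{(r)}_\tau$ and using Cauchy's estimate gives
$$
E|G_\tau^{(r)}|\le2^{-r/2}.\tag{C.4}
$$
Now apply Lemma 2 to $\rho\mapsto\sum_r\rho^rE\sum_\tau F_\tau\,\mathrm{sign}(T_\eta G_\tau-G_\tau)\,G_\tau^{(r)}$. Its hypotheses hold by (C.2) and (C.4). We obtain
$$
E\sum_\tau F_\tau|T_\eta G_\tau-G_\tau|\le CB^2\eta.\tag{C.5}
$$

Let $k=2B$, and put $c_i=2(-1)^{i+1}\binom{2k}{k+i}/\binom{2k}k$ for $1\le i\le k$. Then $|c_i|\le2e^{-i^2/(2k)}$. Hence $\sum_i|c_i|\le\sigma:=3\sqrt k$ and $\sum_i|c_i|i^2\le Ck^{3/2}$. For $\zeta\sim N(0,2r\eta)$, the binomial theorem gives
$$
0\le1-\sum_ic_ie^{-r\eta i^2}=\binom{2k}k^{-1}E\{2\sin(\zeta/2)\}^{2k}\le k!\,(r\eta)^k .
$$
Put $e_{\tau,\eta}=G_\tau-\sum_ic_iT_{\eta i^2}G_\tau$ and $\eta_0=1/(12k^2)$. By (C.4) and $r^k\le k!\,6^ke^{r/6}$,
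$$
E|e_{\tau,\eta}|\le C(6\eta k^2)^k\le C2^{-2B}\qquad(\eta\le\eta_0).\tag{C.6}
$$
Let $\eta$ range over the grid $\{\eta_02^{-l}:0\le l\le\lceil\log_2(3m)\rceil\}$. Define $\Delta_{\tau,\eta}=\sigma^{-1}\sum_i|c_i|\,|T_{\eta i^2}G_\tau-G_\tau|$. By (C.5),
$$
E\sum_\tau F_\tau\Delta_{\tau,\eta}\le CB^3\eta.\tag{C.7}
$$

**Step 4. Choosing the smoothing scale.** For $p\ge0$, let $\psi(w,p)=w^2/(p+|w|)$, with $\psi(0,0)=0$. This function is convex and positively homogeneous, hence subadditive. For $p,p'\ge0$,
$$
\tfrac14\psi(p'-p,p)\le(\sqrt{p'}-\sqrt p)^2\le2\psi(p'-p,p).
$$
Fix $(S,u,\tau)$ with $|S|\le3m$, and drop $\tau$ from the notation. Put $w_j=G(u^j)-G(u)$ and $g_i=T_{\eta i^2}G$. Put also $\bar g_\eta=\sum_i|c_i|g_i(u)$, so that $\bar g_\eta\le\sigma\{G(u)+\Delta_\eta\}$.

The value $g_i(u^j)$ lies between $g_i(u)$ and the mean of $G$ given that the noise flips bit $j$. The flip probability is at least $\eta i^2/4$. So Lemma 4, with $p\log(1/p)\le2Bp+2^{-2B}$, gives
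$$
\sum_{j\in S}\psi\{g_i(u^j)-g_i(u),g_i(u)\}\le\frac{C\{Bg_i(u)+2^{-2B}\}}{\eta i^2}.
$$
By subadditivity,
$$
\sum_{j\in S}\psi(w_j,\bar g_\eta)\le\frac{CB\bar g_\eta}\eta+r_\eta,\qquad r_\eta=\frac{C2^{-2B}}\eta+\sum_{j\in S}|e_\eta(u^j)-e_\eta(u)|.\tag{C.8}
$$

Suppose first that some grid point has $\Delta_\eta\le G(u)$, and take the largest one. Then $\bar g_\eta\le2\sigma G(u)$, so $\psi\{w_j,G(u)\}\le2\sigma\psi(w_j,\bar g_\eta)$. Moreover, either $\eta=\eta_0$ or $G(u)<\Delta_{2\eta}$.

Otherwise, take the smallest grid point. Then $\bar g_\eta\le2\sigma\Delta_\eta$ and $|S|\le1/\eta$. We use $\psi\{w_j,G(u)\}\le|w_j|\le\psi(w_j,\bar g_\eta)+\bar g_\eta$.

In both cases, (C.8) yields
$$
\Gamma(u)\le CB^2\Big\{\frac{G(u)}{\eta_0}+\sum_\eta\frac{\Delta_\eta}\eta\Big\}+C\sigma\sum_\eta r_\eta .
$$
Multiply by $F_\tau(u)$, sum over $\tau$, and take expectations over $|S|\le3m$. By (C.2) and (C.7), the first term contributes at most $CB^5\log N$. By (C.6) and $m\le2^{B/4}$, the second contributes at most $C\sigma k^2m2^{-B}\log N\le CB^3\log N$. This proves (C.3). ∎

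### Appendix D. Proof of Theorem 3

The next lemma adapts the sampling argument for margin bounds of Schapire et al. (1998).

**Lemma 5.** *For each $i$ there is a list $\mathcal L_i$ of $N$ points with the following property. For a sample from $P_i$, there is a random variable $\Lambda$ with $E\Lambda\le C\log M\log N$ such that the empirical law $\mathbb P_{\mathcal S}$ of every nonempty subsample $\mathcal S$ satisfies*
$$
\min_{Q\text{ on }\mathcal L_i}\|\mathbb P_{\mathcal S}-Q\|_{\mathcal F}\le2\sqrt{\Lambda/|\mathcal S|}.
$$

*Proof.* Draw $\mathcal L$ as an independent sample of size $N$ from $P_i$. For a function $g$, let $J(g)$ count the observations at which $g$ exceeds $\max_{\mathcal L}g$. By exchangeability, $P\{J(g)\ge w\}\le2^{-w}$.

Let $J^*$ be the supremum of $J(g)/r$ over $r\ge1$ and over averages $g$ of $r$ members of $\mathcal F$. Then $P(J^*>w)\le\sum_r(M^22^{-w})^r$, so $EJ^*\le C\log M$. Fix a realization $\mathcal L_i$ of $\mathcal L$ for which this bound holds conditionally, and put $\Lambda=10J^*\log(4N)$.

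Let $f\in\mathrm{conv}\,\mathcal F$ and $0<w\le2$. By Hoeffding's inequality and a union bound, some average $g$ of at most $10\log(4N)/w^2$ members of $\mathcal F$ is within $w/2$ of $f$ at all $2N$ points. So at most $\Lambda/w^2$ observations have $f>\max_{\mathcal L_i}f+w$. Hence
$$
\mathbb P_{\mathcal S}f-\max_{\mathcal L_i}f\le\int_0^2\min\Big(1,\frac{\Lambda}{|\mathcal S|w^2}\Big)dw\le2\sqrt{\Lambda/|\mathcal S|}.
$$
By the minimax theorem, the maximum of the left side over $f$ equals the minimum in the lemma. ∎

Let $\mathbb P$ be the pooled empirical law. Lemma 5 and the Cauchy–Schwarz inequality give
$$
\Big\|\sum_k\frac{N_k}NQ_k-\mathbb P\Big\|_{\mathcal F}\le\frac{2\sqrt\Lambda}N\sum_k\sqrt{N_k}\le2\sqrt{K\Lambda/N}.
$$
Given the data and the partition, the synthetic points are independent, and $\sum_k(N_k/N)^2\le2/K$. Hoeffding's inequality and a union bound over $\mathcal F$ give
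$$
E\Big\|\sum_k\frac{N_k}N(\hat Q_k-Q_k)\Big\|_{\mathcal F}^2\le\frac{C\log M}{Kn},\qquad E\|\mathbb P-P\|_{\mathcal F}^2\le\frac{C\log M}N .
$$
Finally, the definition of $\hat P$ gives $\mathrm{TV}(\hat P,P)\le2\|\sum_k(N_k/N)\hat Q_k-P\|_{\mathcal F}$. ∎

### Appendix E. Proof of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Put $\bar\Lambda=\log M\log N$ and $\varepsilon=(\bar\Lambda^3/N)^{1/10}$. We may assume $\varepsilon<1$. Let $\nu_k=(N_k/N)\mathbb P_k$, and measure all distances in $\|\cdot\|_{\mathcal F}$.

Let $\mathcal C$ consist of the empirical laws of $\lceil C\varepsilon^{-2}\log M\rceil$ points from a single list $\mathcal L_i$, each multiplied by $N_1/N$. Then $\log|\mathcal C|\le C\bar\Lambda/\varepsilon^2$. By Lemma 5 and sampling from its minimizer, $\nu_1$ is within $\varepsilon/2+2\sqrt{\Lambda/N}$ of $\mathcal C$. This is at most $\varepsilon$, except with probability $C\bar\Lambda/(N\varepsilon^2)$.

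We use the random rounding of Calinescu et al. (2005). Publicly draw a uniform ordering of $\mathcal C$ and a radius $r$ uniform on $[2\varepsilon,3\varepsilon]$. Let $\phi(\nu)$ be the first element of $\mathcal C$ within $r$ of $\nu$, if there is one. Worker 1 sends the value at $\phi(\nu_1)$ of a public random hash function with $\lceil\log_2(MN)\rceil$ bits. Worker 2 reports any $i$ for which $\phi(P_i-\nu_2)$ exists and has that hash value. If a step is impossible, an arbitrary message is sent.

Let $\delta=\|\mathbb P-P\|_{\mathcal F}$, which is the distance from $\nu_1$ to $P-\nu_2$. Let $\mathsf n(r)$ count the elements of $\mathcal C$ within $r$ of $\nu_1$. Suppose $\mathsf n(\varepsilon)\ge1$ and $\delta\le\varepsilon$. Then $\phi(\nu_1)=\phi(P-\nu_2)$ whenever the first element within $r+\delta$ of $\nu_1$ is also within $r-\delta$. So equality fails with probability at most
$$
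\frac1\varepsilon\int_{2\varepsilon}^{3\varepsilon}\log\frac{\mathsf n(r+\delta)}{\mathsf n(r-\delta)}\,dr\le\frac{2\delta\log|\mathcal C|}\varepsilon\le\frac{C\delta\bar\Lambda}{\varepsilon^3}.
$$
The final bound is trivial when $\delta>\varepsilon$. A false hash match has probability at most $1/N$. Outside these failure events, the reported distribution is within $6\varepsilon$ of $P$. Since $E\delta\le C\sqrt{\bar\Lambda/N}$,
$$
E\,\mathrm{TV}^2(\hat P,P)\le36\varepsilon^2+\frac{C\bar\Lambda^{3/2}}{\sqrt N\varepsilon^3}+\frac{C\bar\Lambda}{N\varepsilon^2}+\frac1N\le C\varepsilon^2.\qquad∎
$$

*Proof of Corollary 1.* Under (C1), $c\|\beta-\beta'\|_2\le\mathrm{TV}(P_\beta,P_{\beta'})\le\|\beta-\beta'\|_2$. The upper bound holds because the logistic function is Lipschitz. For the lower bound, its derivative is bounded below on $[-4,4]$. Khintchine's inequality gives $E|X^\top(\beta-\beta')|\ge\|\beta-\beta'\|_2/\sqrt3$. The event $\max(|X^\top\beta|,|X^\top\beta'|)>4$ has probability at most $1/8$, so it contributes at most $\|\beta-\beta'\|_2/\sqrt8$ to this mean.

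The parameter set has an $N^{-2}$-net with $\log M\le CH$. Moving $\beta$ to the net changes the law of the sample by at most $1/N$ in total variation, and hence changes the risk by at most $C/N$. Apply Theorem 3 with $n$ of order $b/\log N$, and apply Theorem 4. The last assertion follows from Theorem 2, since $K/N\le1/K$ under (C3). ∎
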